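\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thmi}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RP}{\mathbb{R}\mathrm{P}}
\newcommand{\CP}{\mathbb{C}\mathrm{P}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\M}{\mathcal{M}}

\title[A 2-adic square root law]{Linear spaces of real matrices of bounded corank: a 2-adic square root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\rho_\mu(n)$ be the largest dimension of a linear space of real $n\times n$ matrices whose nonzero elements have corank less than $\mu$. For $\mu=1$ this is the Radon--Hurwitz number, which equals $2e+O(1)$ when $n$ is an odd multiple of $2^e$. We prove that for every fixed $\mu$:
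$$\rho_\mu(n)=\left(2\left\lceil \mu/2\right\rceil+o(1)\right)e\qquad (e\to\infty),$$
where $n$ is any odd multiple of $2^e$ that is sufficiently large in terms of $e$ and $\mu$. For symmetric matrices the same holds with $2\lceil \mu/4\rceil$ in place of $2\lceil\mu/2\rceil$. Both formulas are instances of one law, in which the answer is read from the power of two dividing a ``square root'' of the degree of the complex determinantal variety. The spaces attaining it are constructed using the nilpotence theorem of stable homotopy theory.

We also show that, for fixed $\mu$ and large $n$, a zero-dimensional real linear section of this variety can have any number of real points allowed by its degree and by parity.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the real matrices of given corank that lie in a linear space of matrices. Lerario \cite{Lerario} computed how many of them a \emph{random} space contains, and found roughly the square root of the complex number. We ask how large a space can be if it contains \emph{none}. For singular matrices this is the problem solved by Hurwitz, Radon and Adams \cite{Adams, ALP}. For higher corank it arises in the study of hyperbolic systems and of low-rank matrix recovery \cite{FFL, FK, Xu}.

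\subsection{The complex case}
Throughout, $V_n$ stands for one of the two families $\M(n,\RR)$ and $\Sym(n,\RR)$. For $1\leq\mu\leq n$ we let $Z^\mu\subset V_n$ be the cone of matrices of corank at least $\mu$. Its codimension is $c=\mu^2$ in the first case and $c=\mu(\mu+1)/2$ in the second. The degree $\delta_\mu(n)$ of its complexification is a polynomial in $n$. The classical product formulas (see \cite{HarrisTu, Lerario}) give:
\begin{equation}\label{degree}
\delta_\mu(n)=\mathrm{const}_\mu\prod_{|b|<\mu}(n-b)^{m_b},\qquad
m_b=\begin{cases}\mu-|b|&\text{for }\M(n,\RR),\\ \lceil(\mu-|b|)/2\rceil&\text{for }\Sym(n,\RR).\end{cases}
\end{equation}
Over the complex numbers our question has an immediate answer. A generic space of dimension $c$ meets the cone only at the origin, and every larger space meets it nontrivially.

\subsection{The real case}
We define:
$$\rho_\mu(n)=\max\{\dim W\,|\, W\subset V_n \text{ is a linear subspace and } W\cap Z^\mu=\{0\}\}.$$
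Then $\rho_\mu(n)\geq c$, with equality when $\delta_\mu(n)$ is odd. Let $v(n)$ denote the exponent of $2$ in $n$. The Radon--Hurwitz number is $\rho(n)=8a+2^{b}$, where $v(n)=4a+b$ and $0\leq b\leq 3$, so that $\rho(n)=2v(n)+O(1)$. By \cite{Adams, ALP}, $\rho_1(n)=\rho(n)$ for square matrices, and $\rho_1(n)=\rho(n/2)+1$ for symmetric matrices of even size.

Adding or deleting rows and columns shows that $\rho_\mu(n)\geq\rho_1(n-b)$ for $|b|<\mu$. We know of no earlier construction which, for fixed $\mu$, improves on the best of these bounds by an unbounded amount. Our main result is that a bounded corank is enough to \emph{multiply} the Radon--Hurwitz dimension.

\begin{thmi}[Large spaces of bounded corank]
There is an integer valued function $\lambda(k)=o(k)$ with the following property. Let $k\geq1$ and $j\geq 0$, and let $n$ be sufficiently large in terms of $k$ and $j$, with:
$$v(n)\geq \left\lceil\frac{k}{2j+2}\right\rceil+\lambda(k).$$
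Then $\M(n,\RR)$ has a $k$-dimensional subspace whose nonzero elements have corank at most $2j$, and $\Sym(n,\RR)$ has one whose nonzero elements have corank at most $4j$.
\end{thmi}

These spaces are asymptotically optimal. To state this, let $r_\mu$ be the monic polynomial of least degree whose square is divisible by $\delta_\mu$:
$$r_\mu(n)=\prod_{|b|<\mu}(n-b)^{\lceil m_b/2\rceil}.$$

\begin{thmi}[The 2-adic square root law]
Fix $\mu\geq 1$ and one of the two families $V_n$. There are a constant $C_\mu$ and a function $\varepsilon_\mu(e)=o(e)$ such that:
\begin{enumerate}
\item $\rho_\mu(n)\leq 2v(r_\mu(n))+C_\mu$ for all $n\geq \mu$;
\item for every $e$, all but finitely many $n$ with $v(r_\mu(n))=e$ satisfy $\rho_\mu(n)\geq 2e-\varepsilon_\mu(e)$.
\end{enumerate}
\end{thmi}

In this sense $\rho_\mu(n)$ is asymptotic to the Radon--Hurwitz number of $r_\mu(n)$. By comparison, the volumes computed in \cite{Lerario} show that a random space of dimension $c+1$ contains on average $\Theta(\delta_\mu(n)^{1/2})$ real lines of $Z^\mu$ (with $n-\mu$ odd in the symmetric case). Thus the size of the square root of the degree governs the typical space, and its divisibility by two governs the extremal one. A role for $v(\delta_\mu(n))$ in this circle of problems was anticipated by Friedland and Krattenthaler \cite{FK}.

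\begin{example}[Multiples of a large power of two]\label{exmult}
Suppose that $v(n)=e$ and $2^e\geq\mu$. Then $v(n-b)=v(b)$ for $0<|b|<\mu$. Hence, as $e\to\infty$ with $n$ large in terms of $e$ and $\mu$:
$$\frac{\rho_\mu(n)}{\rho(n)}\to\left\lceil\frac\mu2\right\rceil\ \text{ for }\M(n,\RR)\quad\text{and}\quad \frac{\rho_\mu(n)}{\rho(n)}\to\left\lceil\frac\mu4\right\rceil\ \text{ for }\Sym(n,\RR).$$
\end{example}

\begin{example}[Rank at least $n-1$ and rank at least $n-2$]
The case $\mu=2$ was studied by Falikman, Friedland and Loewy \cite{FFL}, by Friedland and Libgober \cite{FL} and, using $K$-theory, by Causin \cite{Causin}. Here both limits in Example \ref{exmult} equal one. The first new case is $\mu=3$ for square matrices: allowing rank $n-2$ doubles the dimension asymptotically. Allowing rank $n-3$ gains nothing more to leading order.
\end{example}

\begin{example}[The density of admissible sizes]
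For fixed $k$ and $\mu$, the set of $n$ with $\rho_\mu(n)\geq k$ is eventually periodic. For square matrices its density is $2^{-(1+o(1))k/(2\lceil\mu/2\rceil)}$ as $k\to\infty$, and for symmetric matrices it is $2^{-(1+o(1))k/(2\lceil\mu/4\rceil)}$ (Corollary \ref{density}).
\end{example}

\begin{remark}
We do not estimate how large $n$ has to be. The construction uses blocks whose size is exponential in $k$, and it says nothing about the case where $n$ is itself a power of two.
\end{remark}

\subsection{The number of real points}
In dimension $c+1$ we obtain an exact result. It determines all the values of the random variable whose mean was computed in \cite{Lerario}.

\begin{thmi}[Real points of linear sections]
Fix $\mu$ and let $n$ be sufficiently large. For every $0\leq d\leq\delta_\mu(n)$ with $d\equiv\delta_\mu(n)\pmod 2$, there is a nonempty open set of $(c+1)$-dimensional subspaces $W\subset V_n$ such that $W\cap Z^\mu$ contains exactly $d$ lines. In particular, for such $n$, we have $\rho_\mu(n)=c$ if and only if $\delta_\mu(n)$ is odd.
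\end{thmi}

The last assertion is a converse to the odd degree theorem used in \cite{FFL, FK, Xu}. The corresponding question for Segre--Veronese varieties is studied by Ranestad, Seigal and Wang \cite{RSW}.

\begin{example}[Nodes of determinantal surfaces]
For generic $Q_0,\ldots,Q_3\in\Sym(n,\RR)$ the surface $\det(x_0Q_0+\cdots+x_3Q_3)=0$ has $\binom{n+1}{3}$ complex nodes. For large $n$, the number of real ones can be any integer between $0$ and $\binom{n+1}{3}$ of the right parity. In particular it can be zero unless $n\equiv 2\pmod 4$.
\end{example}

\subsection{Structure of the paper}
Section \ref{sec:upper} proves an upper bound for $\rho_\mu(n)$. Section \ref{sec:linear} reduces the construction of linear spaces to that of continuous odd maps, and Section \ref{sec:points} applies this to linear sections (Theorem \ref{points}). The odd maps needed for the main result come from immersions of high codimension in a real projective space. We find these by stable homotopy theory in Section \ref{sec:stable}, and turn them into matrices in Section \ref{sec:tubes} (Theorem \ref{existence}). Section \ref{sec:asy} compares the two bounds (Theorem \ref{law}).

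We write $K$ for complex $K$-theory with compact supports \cite{Karoubi}, and $\sigma$ for the complexified tautological line bundle on $\RP^{k-1}$. By \cite{Adams}:
\begin{equation}\label{KRP}
K(\RP^{k-1})=\ZZ\oplus\left(\ZZ/2^{\lfloor (k-1)/2\rfloor}\right)(\sigma-1),\qquad \sigma^2=1.
\end{equation}

\section{Upper bounds and $K$-theory}\label{sec:upper}

In this section $n=2N$ and $\mu=2\nu$ are even. We use an integrality argument in the tradition of \cite{Mayer}. It relates the real problem to the complex variety of half the size.

Let $B=(\CP^{n-1})^\nu$, and let $t_i$ be the hyperplane bundle of the $i$-th factor. Then $K(B)=\ZZ[t_1,\ldots,t_\nu]/((t_i-1)^n)$. We set $y_i=t_i+t_i^{-1}-2$. Define $F\subset B$ by the equations:
$$z_j^Tz_i=0\quad (i\leq j),\qquad \bar z_j^Tz_i=0\quad(i<j).$$
These are sections of $t_it_j$ and of $t_it_j^{-1}$. At a point of $F$ the $\mu$ real vectors $\mathrm{Re}\,z_i$, $\mathrm{Im}\,z_i$ are nonzero and orthogonal. The equations are independent linear conditions on the Gram matrix of these vectors, so they cut out $F$ transversally.

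Let $\mathrm{Gr}$ be the Grassmannian of $\nu$-planes in $\CC^N$, with tautological bundle $\mathcal S$. For a symmetric power series $G$ in $\nu$ variables, $\int_{\mathrm{Gr}}G$ denotes the integral of $G$ evaluated at the Chern roots of $\mathcal S^*$. For a complex bundle $\mathcal W$ we put $\Lambda\mathcal W=\sum_p\Lambda^p\mathcal W$.

\begin{lemma}\label{chi}
There is an additive map $\chi:K(F)\to\ZZ$ with the following properties.
\begin{enumerate}
\item Its rational extension satisfies $\chi(G(y_1,\ldots,y_\nu))=2^\nu\int_{\mathrm{Gr}}G$ for every symmetric series $G$ with rational coefficients.
\item Suppose that a complex bundle $\mathcal W$ on $F$ has a real vector space of sections, of dimension $k\geq 1$, whose nonzero elements vanish nowhere. Then $2^{\lceil k/2\rceil}$ divides $\chi(\xi\cdot\Lambda\mathcal W)$ for all $\xi\in K(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
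The Gysin map $\iota_!:K(F)\to K(B)$ is $K(B)$-linear, and $\iota_!(1)$ is the Euler class of the equations. Since $y_i-y_j=t_i(1-t_i^{-1}t_j^{-1})(1-t_i^{-1}t_j)$, there is a unit $u$ with:
$$u\,\iota_!(1)=\prod_i(t_i-t_i^{-1})\prod_{i<j}(y_i-y_j).$$
We define:
$$\chi(\xi)=\mathop{\mathrm{Res}}_{t_1=\cdots=t_\nu=1}\ u\,\iota_!(\xi)\prod_{i}y_i^{\,i-1-N}\frac{dt_i}{t_i}.$$
This is a well defined integer, because $y_i^N=(t_i-1)^nt_i^{-N}$. We have $dy_i=(t_i-t_i^{-1})dt_i/t_i$, and $y_i$ has a double zero at $t_i=1$. Hence $\chi(G)$ is $2^\nu$ times the coefficient of $\prod y_i^{N-i}$ in $G\prod_{i<j}(y_i-y_j)$. That is the coefficient in $G$ of the Schur function of the rectangle $(N-\nu)^\nu$, which is $\int_{\mathrm{Gr}}G$.

Under the hypothesis of (2), the bundle $\mathcal W\otimes\sigma$ on $F\times\RP^{k-1}$ has a nowhere vanishing section. Its Koszul complex is exact, so $\Lambda^{\mathrm{ev}}\mathcal W-\sigma\Lambda^{\mathrm{odd}}\mathcal W=0$. We multiply by $\xi$, push forward to $K(B\times\RP^{k-1})=K(B)\otimes K(\RP^{k-1})$, and take the above residue in the first factor. This gives:
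$$\chi(\xi\Lambda^{\mathrm{ev}}\mathcal W)-\chi(\xi\Lambda^{\mathrm{odd}}\mathcal W)\,\sigma=0.$$
By \eqref{KRP} the two integers are equal and divisible by $2^{\lfloor(k-1)/2\rfloor}$. Their sum is $\chi(\xi\cdot\Lambda\mathcal W)$.
\end{proof}

\begin{prop}\label{upper}
If $n\geq\mu$ are both even, then $\rho_\mu(n)\leq c+\mu+1+2v(\delta_{\mu/2}(n/2))$.
\end{prop}

\begin{proof}
The complex $N\times N$ matrices of our family that vanish on $\mathcal S$ form a vector bundle on $\mathrm{Gr}$. Its total space maps birationally onto the variety of corank at least $\nu$. Hence $\delta_\nu(N)$ is the integral of its Segre class, which is the total Chern class $G$ of the quotient bundle. The quotient is $(\mathcal S^*)^{\oplus N}$ for square matrices, and the kernel of $(\mathcal S^*)^{\oplus N}\to\Lambda^2\mathcal S^*$ for symmetric ones. Thus $\delta_\nu(N)=\int_{\mathrm{Gr}}G$, where respectively:
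$$G(y)=\prod_i(1+y_i)^N\quad\text{and}\quad G(y)=\frac{\prod_i(1+y_i)^N}{\prod_{i<j}(1+y_i+y_j)}.$$
Since $\dim_{\CC}\mathrm{Gr}=\nu(N-\nu)$, Lemma \ref{chi} gives:
\begin{equation}\label{chiG}\chi(G(y/4))=2^\nu4^{-\nu(N-\nu)}\delta_\nu(N).\end{equation}

Let $W\subset V_n$ have dimension $k$, with $W\cap Z^\mu=\{0\}$. For nonzero $Q\in W$, the system $Qz_1=\cdots=Qz_\nu=0$ has no solution on $F$. Below, $\doteq$ means equality up to a monomial in the $t_i^{\pm1}$. Such a factor is absorbed by $\xi$ in Lemma \ref{chi}.

For square matrices, the system is a section of $\mathcal W=\bigoplus_it_i^{\oplus n}$. Since $(1+t_i)^2=t_i(4+y_i)$, we have $\Lambda\mathcal W\doteq4^{N\nu}G(y/4)$. Lemma \ref{chi} and \eqref{chiG} give $k\leq 2\nu+4\nu^2+2v(\delta_\nu(N))$.

For symmetric matrices we first remove the redundant equations. Let $\mathcal U$ be the orthogonal complement in $\CC^n$ of the vectors $z_j,\bar z_j$. Its class is $n-\sum_j(t_j+t_j^{-1})$. The system says that the following quantities vanish: the $\mathcal U$-component of each $Qz_i$, the numbers $z_j^TQz_i$ for $i\leq j$, the numbers $\bar z_j^TQz_i$ for $i<j$, and the $\nu$ real numbers $\bar z_i^TQz_i/|z_i|^2$. Together they form a section of:
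$$\mathcal W=\bigoplus_i(t_i\otimes\mathcal U)\oplus\bigoplus_{i\leq j}t_it_j\oplus\bigoplus_{i<j}t_it_j^{-1}\oplus\CC^{\lceil\nu/2\rceil}.$$
The operation $\Lambda$ turns sums into products, and its values are invertible in $K(F)\otimes\QQ$. Using $(1+t_it_j)(1+t_i^{-1}t_j)=t_j(4+y_i+y_j)$, we find:
$$\Lambda\mathcal W=\frac{2^{\lceil\nu/2\rceil-\nu}\prod_i(1+t_i)^n}{\prod_{i<j}(1+t_it_j)(1+t_i^{-1}t_j)}\doteq2^{\lceil\nu/2\rceil-\nu}\,4^{N\nu-\binom\nu2}\,G(y/4).$$
Therefore $k\leq2\lceil\nu/2\rceil+2\nu(\nu+1)+2v(\delta_\nu(N))$. In both cases the stated bound follows.
\end{proof}

\section{Odd maps and Clifford matrices}\label{sec:linear}

For $x\in\RR^k$, let $\Gamma(x)$ be the sum of exterior and interior multiplication by $x$ on $\Lambda\RR^k$. It is a symmetric matrix of size $2^k$, it is linear in $x$, and $\Gamma(x)^2=|x|^2$. Write $e_0=1\in\Lambda^0\RR^k$, and let $e_1,\ldots,e_k$ be the standard basis of $\Lambda^1\RR^k$. On the unit sphere we have:
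\begin{equation}\label{clifford}e_0^T\,\Gamma(x)^{-1}e_i=x_i.\end{equation}
This allows a homogeneous version of the familiar linearization of matrix polynomials (compare \cite{AtiyahBott}).

\begin{lemma}\label{schur}
Let $P:S^{k-1}\to V_p$ be the restriction of an odd polynomial map. For all sufficiently large $n\equiv p\pmod{2^k}$ there is a linear map
$$Q=\begin{pmatrix}D&B\\B'&C\end{pmatrix}:\RR^k\to V_n$$
such that, on $S^{k-1}$, the block $C$ is invertible and $P=D-BC^{-1}B'$. In particular $Q(x)$ and $P(x)$ have the same corank for $x\in S^{k-1}$.
\end{lemma}

\begin{proof}
It is enough to find one such $n$, since we can append copies of $\Gamma$ to $C$. We first ignore symmetry. The maps $P$ admitting such a representation form a vector space, as one sees by taking block sums of the matrices $C$. We may therefore assume that $P$ has a single nonzero entry, equal to a monomial $x_{i_0}x_{i_1}\cdots x_{i_{2d}}$. If $d=0$ we take $Q=P$.

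If $d\geq1$, let $C$ be block upper bidiagonal, with $d$ diagonal blocks $\Gamma(x)$ and superdiagonal blocks $-T_1,\ldots,-T_{d-1}$, where $T_h=x_{i_{2h}}e_{i_{2h-1}}e_0^T$. The top right block of $C^{-1}$ is $\Gamma^{-1}T_1\Gamma^{-1}\cdots T_{d-1}\Gamma^{-1}$. By \eqref{clifford}, one of its entries is $x_{i_1}\cdots x_{i_{2d-1}}$. We take $D=0$, and give $B$ and $B'$ one nonzero entry each, equal to $-x_{i_0}$ and $x_{i_{2d}}$, in the appropriate positions.

If $P$ is symmetric, we represent $P/2$ as above and use the symmetric matrix:
$$\begin{pmatrix}D+D^T&B'^T&B\\B'&0&C\\B^T&C^T&0\end{pmatrix}.$$
Its Schur complement with respect to the last two blocks is $P/2+P^T/2=P$.
\end{proof}

\begin{cor}\label{linear}
If there is a continuous odd map $f:S^{k-1}\to V_p\setminus Z^\mu$, then $\rho_\mu(n)\geq k$ for all sufficiently large $n\equiv p\pmod{2^k}$.
\end{cor}

\begin{proof}
The odd part of a close polynomial approximation of $f$ still avoids the closed set $Z^\mu$. Apply Lemma \ref{schur} to it. The resulting map $Q$ is injective, because $Q(x)\notin Z^\mu$ for $x\neq0$.
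\end{proof}

\section{Real points of linear sections}\label{sec:points}

\begin{lemma}\label{onepoint}
Let $p>\mu\geq2$. There is a smooth odd map $S^c\to V_p$ which either misses $Z^\mu$, or meets it at just one pair of antipodal points, transversally and in matrices of corank exactly $\mu$.
\end{lemma}

\begin{proof}
Here $c\geq3$, and $U=V_p\setminus Z^\mu$ is $(c-2)$-connected by general position. The set $Z^{\mu+1}$ has codimension at least $c+2$. The Hurewicz and Thom isomorphisms therefore give:
$$\pi_{c-1}(U)\cong H_c(V_p\setminus Z^{\mu+1},U)\cong\bigoplus_\alpha G_\alpha.$$
The index $\alpha$ runs over the components of $Z^\mu\setminus Z^{\mu+1}$. Each $G_\alpha$ is $\ZZ$ or $\ZZ/2$, generated by the boundary $g_\alpha$ of a small normal disc. For square matrices there is one component, and for symmetric matrices there is one for each signature. In either case $-\mathrm{id}$ preserves at most one of them.

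Take an odd map $S^{c-1}\to U$, for instance a generic linear one. Its class $\gamma$ is fixed by the involution $T=(-1)^c(-\mathrm{id})_*$. By modifying the map on two antipodal discs, we can add any element $g+Tg$ to $\gamma$ while keeping the map odd. This removes the part of $\gamma$ lying in the summands that are interchanged by $T$.

Suppose that $G_\alpha$ is preserved by $T$. If $Tg_\alpha=g_\alpha$, we can reduce $\gamma$ to $0$ or $g_\alpha$. Otherwise $G_\alpha=\ZZ$ and $T=-1$ on it, which forces $\gamma=0$. The map thus extends over the upper hemisphere of $S^c$ with no intersection or with one transversal intersection. We extend it oddly and smooth it.
\end{proof}

\begin{thm}\label{points}
Fix $\mu$ and let $n$ be sufficiently large. For every $0\leq d\leq\delta_\mu(n)$ with $d\equiv\delta_\mu(n)\pmod2$, there is a nonempty open set of $(c+1)$-dimensional subspaces $W\subset V_n$ such that $W\cap Z^\mu$ contains exactly $d$ lines.
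\end{thm}

\begin{proof}
Let $X$ be the complex projective variety defined by $Z^\mu$. We call $W$ transversal if its complex projectivization meets $X$ in $\delta_\mu(n)$ distinct points. Among such $W$, the number of real points is locally constant and has the parity of $\delta_\mu(n)$.

We first find a transversal $W$ with at most one real point. For $\mu=1$, perturb a block sum of pencils $\left(\begin{smallmatrix}x_1&x_2\\x_2&-x_1\end{smallmatrix}\right)$ and at most one block $(x_1)$. For $\mu\geq2$, approximate the map of Lemma \ref{onepoint} by an odd polynomial map in the $C^1$ topology, and apply Lemma \ref{schur}. The Schur complement is a submersion that preserves corank. The resulting linear space therefore has at most one real point of intersection, and the intersection there is transversal. A small perturbation gives the required $W$. Letting $p$ run through the residues modulo $2^{c+1}$, we cover all large $n$.

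Next we find a $W$ with $\delta_\mu(n)$ real points. The ideal of $X$ has a squarefree initial ideal \cite{Sturmfels, Conca}. So a real one-parameter group of diagonal transformations degenerates $X$ flatly to a reduced union of coordinate subspaces. A generic real $W$ meets this union in $\delta_\mu(n)$ simple real points, and the same is then true for the nearby translates of $X$. We translate back.

For the intermediate values we argue as in \cite{RSW}. Describe the two spaces just found by real linear equations, perturb these to be generic, and exchange them one at a time. At each step the unchanged equations cut out a smooth curve on $X$, because the singular locus has codimension at least two in $X$. The two exchanged equations span a Lefschetz pencil on this curve. Each member of the pencil has at most one double point and no worse singularity. The number of real points thus changes by at most two between consecutive intervals of transversal real members, and no value of the right parity is skipped.
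\end{proof}

\section{Stable homotopy theory}\label{sec:stable}

Let $L$ be the hyperplane bundle on complex projective space, and let $\tau\in\widetilde K(S^2)$ be the Bott class. The aim of this section is to obtain a small multiple of $\sigma-1$ by pulling back $\tau L$ along a stable map. The use of stable maps into $\CP^\infty$ to represent classes in $K$-theory goes back to Segal and Snaith \cite{Segal, Snaith}.

We identify pointed spaces with their suspension spectra and localize at $2$. This does not affect stable maps out of $\RP^{2l}$, whose reduced homology is $2$-torsion. Let $I$ be the fibre of the unit $S^0\to MU$ of complex cobordism. An element of $\pi_0X$ has \emph{filtration at least $s$} if it lifts to $\pi_0(I^{\wedge s}\wedge X)$. We use the following form of the nilpotence theorem \cite{DHS}, due to Hopkins and Smith; see \cite[Section 3]{Mathew} and \cite[Appendix B]{BHS}.

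\begin{thm}[Vanishing curve]\label{HS}
There is a function $g(d)=o(d)$ with the following property. If $X$ is a $2$-local spectrum with $\pi_iX=0$ for $i<-d$, then every element of $\pi_0X$ of filtration at least $g(d)$ is zero.
\end{thm}

We combine this with an Adams operation, following the idea by which Burklund \cite{Burklund} bounded the torsion in the stable homotopy groups of spheres.

Fix $l\geq1$, and put $A=S^2\wedge\CP^{l-1}_+$ and $B=\CP^l$. Let $m,m_0:\CP^1\times\CP^{l-1}\to B$ classify $L\boxtimes L$ and $1\boxtimes L$. The cofibre sequence $\CP^{l-1}_+\to(\CP^1\times\CP^{l-1})_+\to A$ splits, so $m-m_0$ factors uniquely through a stable map:
$$\beta:A\to B,\qquad \beta^*(L-1)=\pm\tau L.$$
Let $\theta$ denote the self-map classifying $L^3$ on each complex projective space, and also the induced self-map of $A$. It commutes with $m$ and $m_0$ up to homotopy, hence with $\beta$. It therefore extends to a self-map of the cofibre $C$ of $\beta$.

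Let $f:\RP^{2l}\to B$ classify $\sigma$. Since $\sigma^3=\sigma$, we have $\theta f\simeq f$. (All these maps and homotopies can be taken in $\CP^l$, which is the $(2l+1)$-skeleton of $\CP^\infty$.) Let $R$ be the Spanier--Whitehead dual of $\RP^{2l}$, and put $X=R\wedge C$. The image of $f$ is an element:
$$\bar f\in\pi_0X,\qquad\theta_*\bar f=\bar f.$$

Finally, let $x$ be the standard complex orientation of $MU$. Let $\psi:MU\to MU$ be the ring map corresponding to the orientation $[3](x)/3$. It acts on $\pi_{2a}MU$ as $3^a$. It induces a self-map of $I$ over $S^0$, which we also call $\psi$.

\begin{lemma}\label{layers}
For every $s\geq0$, the group $\pi_0(MU\wedge I^{\wedge s}\wedge X)$ is annihilated by $\mathrm{lcm}(1,\ldots,l)$, and $\psi\wedge\psi^{\wedge s}\wedge\theta$ acts on it as multiplication by $3^{\lfloor s/2\rfloor}$.
\end{lemma}

\begin{proof}
Let $M_s=MU\wedge(\Sigma I)^{\wedge s}$, which is a wedge of even suspensions of $MU$. Our group is $\pi_s(M_s\wedge X)$. We call a graded group with an endomorphism \emph{pure} if it is concentrated in even degrees and the endomorphism is $3^a$ in degree $2a$.

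The groups $\pi_*M_s$, $MU_*A$ and $MU_*B$ are pure, for the actions of $\psi\wedge\psi^{\wedge s}$ and $\psi\wedge\theta$. Indeed they are torsion free, so this can be checked rationally. There it follows from the K\"unneth formula, as $\theta$ acts on $H_{2a}$ by $3^a$.

The same rational computation shows that $\psi=3^a\theta^*$ on $\widetilde{MU}{}^{-2a}(\CP^l)$. The integral cohomology of $\RP^{2l}$ is generated by $c_1(\sigma)$, so $f^*$ is surjective in $MU$-cohomology by the Atiyah--Hirzebruch spectral sequence. Since $f^*\theta^*=f^*$, the group $MU_*R$ is pure for the action of $\psi$.

Now $\pi_*M_s$, $MU_*A$ and $MU_*B$ are free over $MU_*$. Hence the source and target of
$$\beta_*:\pi_*(M_s\wedge R\wedge A)\to\pi_*(M_s\wedge R\wedge B)$$
are tensor products over $MU_*$ of pure groups, and are pure. The cokernel of $\beta_*$ in degree $2a$ is $\pi_{2a}(M_s\wedge X)$, and its kernel is $\pi_{2a+1}(M_s\wedge X)$. This proves the second assertion.

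For the first, let $y$ be the orientation class on $\CP^1$, so that $y^2=0$. Then:
$$\beta^*(x^i)=(x+_{MU}y)^i-x^i=i\,x^{i-1}u(x)\,y\qquad(1\leq i\leq l),$$
where $u(x)$ is a power series with constant term $1$. So $\beta^*$ has matrix $\mathrm{diag}(1,\ldots,l)$ in suitable bases. The same holds for the dual map $MU_*A\to MU_*B$. After tensoring with any module, its kernel and cokernel are annihilated by $\mathrm{lcm}(1,\ldots,l)$.
\end{proof}

\begin{prop}\label{divide}
There is a function $\lambda_0(l)=o(l)$ such that, for every $l\geq1$, some stable map $\RP^{2l}\to S^2\wedge\CP^{l-1}_+$ pulls $\tau L$ back to $2^{\lambda_0(l)}(\sigma-1)$.
\end{prop}

\begin{proof}
Suppose that a multiple $z$ of $\bar f$ lifts to $\tilde z\in\pi_0(I^{\wedge s}\wedge X)$. By Lemma \ref{layers}, the two elements
$$\mathrm{lcm}(1,\ldots,l)\,\tilde z\quad\text{and}\quad 3^{\lfloor s/2\rfloor}\tilde z-(\psi^{\wedge s}\wedge\theta)_*\tilde z$$
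vanish in $\pi_0(MU\wedge I^{\wedge s}\wedge X)$. They therefore lift to $\pi_0(I^{\wedge(s+1)}\wedge X)$. Since $\theta_*z=z$, the second one maps to $(3^{\lfloor s/2\rfloor}-1)z$ in $\pi_0X$.

Put $g=g(2l)$. We use the first element for $s=0,1$ and the second for $2\leq s<g$. This shows that $q\bar f$ has filtration at least $g$, where:
$$q=\mathrm{lcm}(1,\ldots,l)^2\prod_{s=2}^{g-1}\left(3^{\lfloor s/2\rfloor}-1\right).$$
The spectrum $X$ has no cells below dimension $-2l$, so $q\bar f=0$ by Theorem \ref{HS}. From $v(3^a-1)\leq2+v(a)$ and $v(a!)\leq a$ we get:
$$\lambda_0(l):=v(q)\leq2\log_2l+3g(2l)=o(l).$$
As $X$ is $2$-local, $2^{\lambda_0(l)}\bar f=0$. Thus $2^{\lambda_0(l)}f$ factors through $\beta$. Pulling back $L-1$, and changing sign if necessary, gives the claim.
\end{proof}

\section{Tubes around immersions}\label{sec:tubes}

Let $D$ be a manifold. We say that a class in $K(D)$ has \emph{corank at most $j$} if it is represented by a map $\varphi:\mathcal E\to\mathcal F$ of complex bundles of equal rank, invertible outside a compact set, all of whose kernels have dimension at most $j$.

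Such a representative has a convenient normal form. After adding the identity of a complement of $\mathcal F$, we may assume that $\mathcal F=\CC^r$ is trivial. Take a fibrewise injective map $\eta:\mathcal E\to\CC^{r'}$, and a compactly supported function $\zeta$ that is positive where $\varphi$ is singular. Then $(\varphi,\zeta\eta)$ embeds $\mathcal E$ in $\CC^{r+r'}$. Let $P(x)$ and $P_0$ be the orthogonal projections onto $\mathcal E_x$ and $\CC^r$. Then $P=P_0$ outside a compact set, the class is $[P]-[P_0]$, and:
\begin{equation}\label{normal}\ker\varphi(x)\cong\mathrm{im}\,P(x)\cap\ker P_0.\end{equation}
In particular, extension by zero along an open embedding preserves a bound on the corank.

We write $\tau_{\mathcal N}$ for the Thom class of a complex bundle $\mathcal N$. The usual Koszul representative has corank exponential in the rank of $\mathcal N$. The next lemma shows how much a trivial summand helps. This is why we needed the factor $S^2$ in Proposition \ref{divide}.

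\begin{lemma}\label{local}
Let $L$ and $\sigma$ be complex line bundles on a closed manifold, let $h\geq0$, and put $\mathcal N=\CC\oplus\sigma^{\oplus h}$. Then $L\tau_{\mathcal N}\in K(\mathcal N)$ has corank at most one.
\end{lemma}

\begin{proof}
Let $S$ be the unit sphere bundle of $\RR\oplus\sigma$, and let $S^{(h)}$ be its $h$-fold fibre product. Stereographic projection gives open embeddings $\sigma\subset S$ and $\mathcal N\subset\CC\times S^{(h)}$. The class $\tau_\sigma$ is given by a map of line bundles, so its extension to $S$ is $1-T$, where $T$ is a line bundle obtained by clutching. The extension of $L\tau_{\mathcal N}$ to $\CC\times S^{(h)}$ is therefore:
$$\tau_{\CC}\cdot L\prod_{i=1}^h(1-T_i)=\tau_{\CC}\cdot\sum_{a=1}^{2^h}\pm L_a,$$
for certain line bundles $L_a$. Let $z$ be the coordinate on $\CC$. This class is represented by the endomorphism of $\bigoplus L_a$ that acts on $L_a$ as $z-a$ or as $\bar z-a$, according to the sign. At each point at most one of these numbers is zero, so the corank is at most one.

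It remains to return to $\mathcal N$. Polar coordinates $(t,\omega)\mapsto e^t\omega$ embed $\RR\times S$ openly in $\RR\oplus\sigma$. Applying this $h$ times, with $t=\mathrm{Re}\,z$, we get an open embedding $\CC\times S^{(h)}\to\mathcal N$.

The composite $\mathcal N\to\mathcal N$ is induced by a $U(1)$-equivariant open embedding of $\CC\times\CC^h$ in itself, where $U(1)$ acts by scalars on $\CC^h$. By translating and rescaling, that embedding is equivariantly isotopic to its derivative at the origin. The derivative lies in $GL_2(\RR)\times GL_h(\CC)$. After composing with $z\mapsto\bar z$ if necessary, the composite is thus isotopic to the identity. Extending our representative by zero to $\mathcal N$ therefore gives back $L\tau_{\mathcal N}$.
\end{proof}

The next lemma is the description of the transfer as a sum over sheets, with the corank recorded.

\begin{lemma}\label{sheets}
Let $Y$ be a closed manifold, and let $\pi:D\to Y$ be a local diffeomorphism whose fibres have at most $j$ points. Assume that $D$ has a finite open cover by sets on which $\pi$ is injective. Let
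$$J:D\times\CC^M\to Y\times\CC^M,\qquad J(x,w)=(\pi(x),\iota(x)+\kappa(w)),$$
be an open embedding, where $\iota$ is smooth and $\kappa$ is a radial diffeomorphism of $\CC^M$ onto a ball. If $\xi\in K(D)$ has corank at most one, then $J_*(\xi\tau_{\CC^M})=\xi'\tau_{\CC^M}$ for a class $\xi'\in K(Y)$ of corank at most $j$.
\end{lemma}

\begin{proof}
Let $u(x)$ be the unit vector whose coordinates are the square roots of a partition of unity subordinate to the cover. Distinct points in a fibre of $\pi$ have orthogonal vectors $u$. Therefore
$$\Theta(f)(y)=\sum_{\pi(x)=y}f(x)\,u(x)u(x)^*$$
defines a $*$-homomorphism from $C_0(D)$ to matrices over $C(Y)$. Put $\xi'=\Theta_*\xi$. If $\xi=[P]-[P_0]$ is in normal form, then $\xi'=[P']-[P_0\otimes1]$, where:
$$P'(y)=P_0\otimes1+\sum_{\pi(x)=y}(P(x)-P_0)\otimes u(x)u(x)^*.$$
The space \eqref{normal} for $P'$ at $y$ is the direct sum of the spaces \eqref{normal} for $P$ at the points of $\pi^{-1}(y)$. So $\xi'$ has corank at most $j$.

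For $0\leq t\leq1$, apply the formula defining $\Theta$, with the same $u$, to the local diffeomorphism $(x,w)\mapsto(\pi(x),t\iota(x)+\kappa(w))$. This gives a homotopy of $*$-homomorphisms. At $t=0$ the induced map sends $\xi\tau_{\CC^M}$ to $\xi'\tau_{\CC^M}$. At $t=1$ the homomorphism is $f\mapsto J_*(fuu^*)$. It induces $J_*$, because $u$ has nonnegative coordinates and is therefore homotopic to a constant unit vector.
\end{proof}

\begin{prop}\label{family}
Suppose that $(2h+2)(j+1)\geq k$, with $h,j\geq0$. Then every multiple of $2^{h+\lambda_0(\lceil k/2\rceil)}(\sigma-1)$ in $K(\RP^{k-1})$ has corank at most $j$.
\end{prop}

\begin{proof}
Put $Y=\RP^{k-1}$ and $l=\lceil k/2\rceil$, and let $\alpha$ be a multiple of $2^{\lambda_0(l)}(\sigma-1)$. Restrict the corresponding multiple of the stable map of Proposition \ref{divide} to $Y$. For large $M$ this gives a map of one-point compactifications:
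$$(Y\times\CC^M)^+\to(\CP^{l-1}\times\CC^{M+1})^+,$$
which pulls $L\tau_{\CC^{M+1}}$ back to $\alpha\tau_{\CC^M}$. Make it transversal to $\CP^{l-1}\times\{0\}$. The preimage is a closed submanifold $T_0\subset Y\times\CC^M$, with normal bundle $\CC\oplus\CC^M$ and with a line bundle $L$. The product of $L$ with the Thom class of a tube around $T_0$ extends by zero to $\alpha\tau_{\CC^M}$.

Let $T\subset T_0$ be the zero set of a transversal section of $\sigma^{\oplus h}$. Its normal bundle in $Y\times\CC^M$ is $\mathcal N\oplus\CC^M$, where $\mathcal N=\CC\oplus\sigma^{\oplus h}$. Passing from $T_0$ to $T$ multiplies the extended class by the Euler class $(1-\sigma)^h$. Since $\sigma^2=1$, we have $(1-\sigma)^h\alpha=2^h\alpha$. Thus the class $L\tau_{\mathcal N}\tau_{\CC^M}$ on a tube around $T$ extends by zero to $2^h\alpha\tau_{\CC^M}$.

We now use the multi-compression theorem \cite{RS} (see also \cite{KS}). It applies to a closed submanifold of $Y\times\RR^{2M}$ of dimension less than $\dim Y$, equipped with $2M$ independent normal vector fields. It provides an isotopy after which these are the coordinate fields of $\RR^{2M}$. After this isotopy, the projection $T\to Y$ is an immersion with normal bundle $\mathcal N$.

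A further small isotopy puts the immersion in general position. Its codimension is $2h+2$, and $(j+1)(2h+2)>\dim Y$. So no point of $Y$ has $j+1$ preimages. By compactness and local injectivity, the same is true of the local diffeomorphism $\pi:D\to Y$ that extends the immersion to a thin open disc bundle $D\cong\mathcal N$.

The tube around $T$ can now be taken of the form $J$ in Lemma \ref{sheets}, with $\iota$ given by the $\CC^M$-coordinate of $T$. By Lemmas \ref{local} and \ref{sheets}, we have $2^h\alpha\tau_{\CC^M}=\xi'\tau_{\CC^M}$ with $\xi'$ of corank at most $j$. Bott periodicity gives $2^h\alpha=\xi'$.
\end{proof}

We can now prove the existence theorem. Put:
$$\lambda(k)=1+\max_{1\leq l\leq\lceil k/2\rceil}\lambda_0(l).$$
This function is nondecreasing and is $o(k)$.

\begin{thm}\label{existence}
Let $k\geq1$ and $j\geq0$. Let $n$ be sufficiently large in terms of $k$ and $j$, with $v(n)\geq\lceil k/(2j+2)\rceil+\lambda(k)$. Then $\rho_{2j+1}(n)\geq k$ for $\M(n,\RR)$, and $\rho_{4j+1}(n)\geq k$ for $\Sym(n,\RR)$.
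\end{thm}

\begin{proof}
Put $h=\lceil k/(2j+2)\rceil-1$, and let $p_0$ be a multiple of $2^{h+\lambda(k)-1}$. By Proposition \ref{family}, there is a bundle map $\mathcal E\to\mathcal F$ on $\RP^{k-1}$ with kernels of dimension at most $j$ and with $[\mathcal E]-[\mathcal F]=p_0(\sigma-1)$.

Take $p\equiv p_0\pmod{2^k}$ large, and choose $\mathcal G$ with $\mathcal F\oplus\mathcal G\cong\CC^p$. By \eqref{KRP}, the bundles $\mathcal E\oplus\mathcal G$ and $\sigma^{\oplus p}$ are stably isomorphic. They are isomorphic once $p\geq k$. Adding the identity of $\mathcal G$, we obtain a bundle map $\sigma^{\oplus p}\to\CC^p$. This is the same as an odd map $S^{k-1}\to\M(p,\CC)$, and its complex corank is at most $j$.

The underlying real map $f:S^{k-1}\to\M(2p,\RR)$ has corank at most $2j$. The map $\left(\begin{smallmatrix}0&f\\f^T&0\end{smallmatrix}\right)$, with values in $\Sym(4p,\RR)$, has corank at most $4j$. Corollary \ref{linear} now gives the conclusion for all large $n\equiv2p_0$, respectively $n\equiv4p_0$, modulo $2^k$. Every $n$ in the statement is divisible by $2^{h+\lambda(k)+1}$, so finitely many choices of $p_0$ cover all the residues needed.
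\end{proof}

\section{Asymptotic analysis}\label{sec:asy}

Put $w=2$ for square matrices and $w=4$ for symmetric matrices. Let $a_b=\lceil(\mu-|b|)/w\rceil$ for $|b|<\mu$, and $a_b=0$ otherwise. From \eqref{degree} we get $r_\mu(n)=\prod_b(n-b)^{a_b}$. When $n$ and $\mu$ are even, the same formula gives:
\begin{equation}\label{half}\delta_{\mu/2}(n/2)=\mathrm{const}_\mu\prod_{b\text{ even}}(n-b)^{a_b}.\end{equation}

Clearly $\rho_\mu(n)$ is nondecreasing in $\mu$. Adding a zero row and column, or deleting the last row and column, raises the corank by at most one. Hence:
\begin{equation}\label{monotone}\rho_\mu(n)\leq\rho_{\mu+1}(n\pm1)\qquad(n\geq\mu+2).\end{equation}

\begin{thm}\label{law}
Fix $\mu\geq1$. There are a constant $C_\mu$ and a function $\varepsilon_\mu(e)=o(e)$ such that $\rho_\mu(n)\leq2v(r_\mu(n))+C_\mu$ for all $n\geq\mu$ and, for each $e$, we have $\rho_\mu(n)\geq2e-\varepsilon_\mu(e)$ for all but finitely many $n$ with $v(r_\mu(n))=e$.
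\end{thm}

\begin{proof}
We may assume that $n>\mu+3$. Among the integers $|b|\leq\mu+2$, choose $b_0$ with $v(n-b_0)$ largest. For every other $b$ in this range, $v(n-b)\leq v(b-b_0)\leq\log_2(2\mu+4)$. So there is an integer $C'$, depending only on $\mu$, with:
\begin{equation}\label{dominant}0\leq v(r_\mu(n))-a_{b_0}v(n-b_0)\leq C'.\end{equation}
Note also that $b_0\equiv n\pmod2$.

For the upper bound, let $\eta=0$ if $n$ is even, and let $\eta$ be the sign of $b_0$ if $n$ is odd. Put $n'=n+\eta$, and let $\mu'$ be the least even integer with $\mu'\geq\mu+|\eta|$. By \eqref{monotone} and Proposition \ref{upper}:
$$\rho_\mu(n)\leq\rho_{\mu'}(n')\leq2v(\delta_{\mu'/2}(n'/2))+O_\mu(1).$$
Apply \eqref{half} to $(n',\mu')$. Its factors are among the numbers $n-b$ with $|b|\leq\mu+2$. Hence only the factor $n'-(b_0+\eta)=n-b_0$ can contribute more than $O_\mu(1)$ to the valuation. Now $\mu'-|b_0+\eta|$ is the least even integer that is at least $\mu-|b_0|$. Since $w$ is even, the exponent of this factor is $a_{b_0}$. The upper bound follows from \eqref{dominant}.

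For the lower bound, we may assume that $e=v(r_\mu(n))\geq1$. Set:
$$\varepsilon_\mu(e)=2C'+2\mu(\lambda(2e)+1)\quad\text{and}\quad k=2e-\varepsilon_\mu(e).$$
There is nothing to prove unless $k\geq1$. In that case $1\leq a_{b_0}\leq\mu$ by \eqref{dominant}, and:
$$\left\lceil\frac{k}{2a_{b_0}}\right\rceil+\lambda(k)\leq\frac{e-C'}{a_{b_0}}\leq v(n-b_0).$$
Theorem \ref{existence}, with $j=a_{b_0}-1$, gives $\rho_{wj+1}(n-b_0)\geq k$ once $n$ is large in terms of $e$ and $\mu$. We have $wj+1+|b_0|\leq\mu$. Applying \eqref{monotone} a total of $|b_0|$ times, we conclude that $\rho_\mu(n)\geq k$.
\end{proof}

\begin{cor}\label{density}
For fixed $\mu$, the set of $n$ with $\rho_\mu(n)\geq k$ is eventually periodic, and its density is $2^{-(1+o(1))k/(2a_0)}$ as $k\to\infty$.
\end{cor}

\begin{proof}
Taking the block sum with $\Gamma$ shows that the set is stable under adding $2^k$. So it is eventually periodic. By Theorem \ref{existence} with $j=a_0-1$, it contains all large multiples of $2^{\lceil k/(2a_0)\rceil+\lambda(k)}$. Conversely, let $n>\mu+3$ belong to it. Since $a_b\leq a_0$ for all $b$, Theorem \ref{law} and \eqref{dominant} give $v(n-b)\geq k/(2a_0)-O_\mu(1)$ for some $|b|\leq\mu+2$. The integers with this property have density $O_\mu(2^{-k/(2a_0)})$.
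\end{proof}

\end{document}
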